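# Comparing clock bounds for the modal mu-calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bounded semantics of Hella, Kuusisto and Rönnholm, an ordinal $\Gamma$ limits the clock values used in evaluating fixed point formulae. Say that $\Gamma$ *simulates* $\Delta$ if every property of Kripke models definable with the bound $\Delta$ is also definable with the bound $\Gamma$. We show that raising an infinite bound always loses some property, so no two infinite bounds have the same expressive power. When $\Gamma=\theta+n$, with $\theta$ an infinite power of $\omega$ and $n$ finite, we determine all infinite bounds that $\Gamma$ simulates. They are the polynomials in $\theta$ whose constant term is at least $\binom{n+k-1}{k}$, where $k$ is the least positive degree that occurs. Thus $\omega$ simulates exactly the bounds below $\omega^\omega$, and $\omega+3$ simulates $\omega^2+6$ but not $\omega^2+5$. For the remaining $\Gamma$ we give a necessary condition and a sufficient condition, which do not match in general.

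## 1 Introduction

Hella, Kuusisto and Rönnholm [5] defined a $\Gamma$-bounded semantics of the modal $\mu$-calculus for every ordinal $\Gamma>0$. In their evaluation game, each fixed point formula has a clock, which is set below $\Gamma$ and lowered whenever the formula is revisited. On a given model, all sufficiently large bounds yield the standard semantics. On the class of all models, each bound yields a logic of its own.

**The question and the results.** We ask how these logics compare. Write $\Delta\preceq\Gamma$ if every sentence read with the bound $\Delta$ is equivalent to some sentence read with the bound $\Gamma$.

A larger bound turns out never to be an improvement: for infinite ordinals, $\Delta\preceq\Gamma$ implies $\Delta\geq\Gamma$. It also implies that $\Delta$ is a sum of products of the powers of $\omega$ in the Cantor normal form of $\Gamma$. In the other direction, $\Gamma$ simulates every polynomial in $\Gamma$ (Theorem 5.1).

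Our main result, Theorem 5.3, gives the exact answer for $\Gamma=\theta+n$, where $\theta=\omega^e$ is infinite and $n$ is finite.[^1] This covers the infinite bounds singled out in [5], namely $\omega$, $\omega+1$ and the infinite successor cardinals. For $n=0$, the polynomials are all that can be simulated. For $n>0$ there are further simulations. In particular, for finite $k\geq1$ and $m$,
$$\theta^k+m\ \preceq\ \theta+n\quad\text{ iff }\quad m\geq\binom{n+k-1}{k}.$$

[^1]: All results concern the syntax of [5], which has no simultaneous fixed points.

**Further motivation.** In [5], bounded fixed points are compared to for-loops. Our question is then which loop lengths can be programmed when all available loops have one length. Running longer is easy, since loops can be nested. Stopping at the right moment is hard, since a monotone formula cannot be switched off when a counter reaches a given value. However, an inner loop can be made to spend its time catching up with an outer one. The binomial coefficient measures exactly how much can be saved in this way.

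**Related work.** The closest work is the countdown $\mu$-calculus of Kołodziejski and Klin [6], where each operator carries its own ordinal. They note that $\mu^{\alpha+1}$ can be expressed by $\mu^\alpha$, and they prove that the nesting hierarchy of countdown operators is strict. We take from their work the use of ordinals as test models and the fact that nesting multiplies loop lengths. Their hierarchy theorem concerns how far a formula of given depth can count. We need to know at which ordinals a formula of any depth can stop.

Closure ordinals have been studied in [1], [3], [4] and [7]. There the issue is when an unrestricted iteration converges, whereas our iterations are interrupted before they converge. The residuals of Section 4 follow the general idea of derivatives [2] and of the composition method for linear orders [8].

## 2 Preliminaries

### 2.1 Bounded semantics

Formulae are built from literals and labels $X$ by $\vee,\wedge,\Diamond,\Box,\mu X$ and $\nu X$. We use $\top$ and $\bot$ as abbreviations.

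For a monotone operator $F$ on sets of states, let $F^0=\emptyset$ and $F^{\alpha+1}=F(F^\alpha)$, with unions at limits. With the bound $\Gamma$, the formula $\mu X\psi$ denotes $F^\Gamma$, where $F$ is the operator defined by $\psi$, itself read with the bound $\Gamma$. The clause for $\nu$ is dual. This compositional semantics agrees with the $\Gamma$-bounded game semantics [5, Theorem 4.2], and we use it throughout.

**Definition 2.1.** We write $\Delta\preceq\Gamma$ if for every sentence $\varphi$ there is a sentence $\varphi'$ such that, for all pointed Kripke models, $\mathcal M,w\vDash^\Delta\varphi$ iff $\mathcal M,w\vDash^\Gamma\varphi'$.

A finite bound gives just basic modal logic, so it is simulated by every bound.

### 2.2 Ordinal arithmetic

A *power* is an ordinal $\omega^e$, including $1$. Every $\Gamma>0$ is uniquely a finite non-increasing sum of powers, which we call its *components*. A *polynomial in $\gamma$* is a finite sum of ordinals $\gamma^j$ with $j<\omega$. For $\alpha\leq\gamma$, we write $\gamma-\alpha$ for the $\beta$ with $\alpha+\beta=\gamma$. We use the following standard facts.

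- An ordinal $\lambda>0$ is a power iff $\alpha+\lambda=\lambda$ for all $\alpha<\lambda$.
- If $\theta$ is an infinite power and $\delta$ is a finite sum of powers, the largest being $\pi$, then $\delta\theta=\pi\theta$.
- If a power $\theta$ is split into two sets, then one of them has order type $\theta$.

Put $B(n,k)=\binom{n+k-1}{k}$. Then $B(n,1)=n$ and $B(n,k+1)=\sum_{j=1}^nB(j,k)$.

## 3 Simulations from clock terms

### 3.1 Clock terms

**Definition 3.1.** *Clock terms* are built from $0$ and ordinal variables by the operations $T+1$, $\max(T,U)$, $\min(T,U)$ and $\mu x\,T$. The *$\Gamma$-value* of $\mu x\,T$ is $x_\Gamma$, where $x_0=0$, $x_{a+1}$ is the $\Gamma$-value of $T$ at $x_a$, and suprema are taken at limits.

Values are monotone in the variables and in $\Gamma$.

**Lemma 3.2.** *If $\Delta>0$ is the $\Gamma$-value of a closed clock term, then $\Delta\preceq\Gamma$.*

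*Proof.* We translate formulae inductively, preserving their meaning under every assignment. Consider $\mu X\psi$. Let $\psi'$ be the translation of $\psi$, and let $F$ be its operator.

Turn the term into a formula as follows. Replace $0$ by $\bot$, variables by fresh labels, $\max$ by $\vee$ and $\min$ by $\wedge$. Replace $T+1$ by the result of substituting the formula for $T$ for $X$ in $\psi'$, avoiding capture. The map $\alpha\mapsto F^\alpha$ sends successors to applications of $F$, minima to intersections and suprema to unions. By induction on the term, the resulting formula denotes $F^\Delta$. The case of $\nu$ is dual. ∎

For a closed term $T$ and a fresh variable $y$, obtain $T^y$ by replacing $0$ by $y$ and each variable occurrence $x$ by $\max(x,y)$. By induction on subterms, $T^y$ has the value $y+T$. Hence $\mu y\,T^y$ has the value $T\cdot\Gamma$. So the values of closed terms are closed under sums and include all polynomials in $\Gamma$.

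### 3.2 Loops that have to catch up

**Example 3.3.** Let $\Gamma=\omega+1$ and
$$f(y)=\mu x\,\min\bigl(\max(x,y)+1,\ x+\Gamma\bigr).$$
If $y<\omega^2$, the loop passes $y$ after finitely many steps, and $f(y)=y+\Gamma$. If $y=\omega^2$, it needs $\omega$ steps to reach $y$, and $f(y)=y+1$. Thus $\mu y\,f(y)$ has the value $\omega^2+1$. This is not a polynomial in $\Gamma$, since $\Gamma^2=\omega^2+\omega+1$.

**Proposition 3.4.** *Let $\theta$ be an infinite power, let $n,k\geq1$ be finite, and let $\Gamma=\theta+n$. Some closed term has a $\Gamma$-value between $\theta^k$ and $\theta^k+B(n,k)$, inclusive.*

*Proof.* We construct closed terms $T_k$ such that

1. the $m$-value is at most $B(m,k)$ for $1\leq m\leq n$;
2. the $\Gamma$-value is at most $\theta^k+B(n,k)$;
3. the $\theta$-value is at least $\theta^k$.

Take $T_1=\mu x\,(x+1)$. Given $T=T_k$, put $f_0(y)=T^y$. Obtain $f_{i+1}(y)$ from $T^y$ by *capping* each of its binders, that is, by changing $\mu x\,U$ to $\mu x\min(U,f_i(x))$. Let $T_{k+1}=\mu y\,f_n(y)$.

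*Conditions 1 and 2.* We evaluate with a bound $\gamma$. Either $\gamma=m\leq n$, and we put $\beta=0$, or $\gamma=\Gamma$, and we put $\beta=\theta$. Let $v(\delta)$ be the upper bound that 1 or 2 gives for the $\delta$-value of $T$. For $a\leq\gamma$, put $p_a=\sum_{b<a}v(\gamma-b)$. We claim that
$$f_i(p_a)\leq p_{a+1}\qquad\text{whenever } a<\min(\gamma,\beta+i).$$
For $i=0$ this holds because $a<\beta$ implies $\gamma-a=\gamma$.

Assume the claim for $i$, and let $a<\gamma$ with $a\leq\beta+i$. Whatever the values of the outer variables, stage $b$ of a capped binder is at most $p_b$ for all $b\leq a$. So at stage $a$ it is at most $p_a$, and only $\gamma-a$ steps remain. Induction on the subterms $U$ of $T$ now gives the following: if $y=p_a$ and each variable $x$ is at most $p_a+x'$, then the shifted and capped version of $U$ is at most $p_a$ plus the $(\gamma-a)$-value of $U$ at the arguments $x'$. Hence $f_{i+1}(p_a)\leq p_a+v(\gamma-a)=p_{a+1}$.

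It follows that $T_{k+1}\leq p_\gamma$. This equals $B(m,k+1)$ for $\gamma=m$, and $\theta^{k+1}+B(n,k+1)$ for $\gamma=\Gamma$.

*Condition 3.* We evaluate with the bound $\theta$ and truncate all values at $\lambda=\theta^{k+1}$. Truncation commutes with all the operations. It suffices to show that $f_i(y)\geq y+\theta^k$ for $y<\lambda$. This holds for $i=0$. Assuming it for $i$, we show that capping by $f_i$ changes no truncated value.

Let $h$ be monotone, and let $x_a$ and $z_a$ be the stages of $h$ and of $\min(h,f_i)$. Clearly $z_\theta\leq x_\theta$, so suppose that $z_\theta<\lambda$. Each step of $z$ either applies $h$ or advances by at least $\theta^k$. Steps of the second kind cannot have order type $\theta$, since $z_\theta<\lambda$. So those of the first kind do, and $z_\theta\geq x_\theta$. ∎

## 4 Formulae on ordinal models

Fix an infinite power $\kappa$, larger than the bound $\Delta$ under consideration. The *ordinal model* has the ordinals below $\kappa$ as its states. Each state sees all smaller ones, and all proposition symbols are false. With the bound $\Delta$, the sentence $\mu X\Box X$ defines $[0,\Delta)$. So if $\Delta\preceq\Gamma$, then this set is definable with the bound $\Gamma$.

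### 4.1 Loops, breaks and residuals

*Loop formulae* are built from $\top$, $\bot$ and labels by $\vee,\wedge,\Diamond,\Box$ and the *loops* $\mu^\theta X(\eta;\psi)$ and $\nu^\theta X(\eta;\psi)$. Here the *length* $\theta$ is a power, and $X$ is bound in the *body* $\psi$. Write $\|\varphi\|_s$ for the set defined by $\varphi$ under an assignment $s$. A $\mu$-loop denotes $X^\theta$, where
$$X^0=\|\eta\|_s,\qquad X^{t+1}=X^t\cup\|\psi\|_{s[X^t/X]},$$
with unions at limits. A $\nu$-loop uses intersections.

A formula read with the bound $\Gamma$ can be *unrolled* into a loop formula. If $\Gamma$ has the components $\theta_0,\dots,\theta_q$, we replace $\mu X\psi$ by
$$\mu^{\theta_q}X(\cdots\mu^{\theta_1}X(\mu^{\theta_0}X(\bot;\psi);\psi)\cdots;\psi),$$
and dually for $\nu$.

We also allow occurrences of modal operators to be *frozen*. A frozen $\Diamond\chi$ is true everywhere, and a frozen $\Box\chi$ is false everywhere. Formulae that differ only in what is frozen are *variants* of each other.

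**Definition 4.1.** Each modal occurrence $o$ in $\varphi$ has a *break* $b_o(\varphi,s)\leq\kappa$.

- If $o$ is the main operator of $\varphi$, the break is the least state where $\varphi$ is true (for $\Diamond$) or false (for $\Box$). It is $\kappa$ if there is no such state.
- If $\varphi$ is a loop and $o$ is in its body $\psi$, the break is $\lim_{t<\theta}b_o(\psi,s[X^t/X])$. For $\theta=1$ this means the value at $t=0$.
- Otherwise the break is inherited from the immediate subformula containing $o$.

By induction, enlarging $s$ can only lower the breaks of diamonds and raise the breaks of boxes. So the limits are limits of monotone sequences. The frozen occurrences are exactly those with break $0$. Another induction gives *locality*: truth at $\beta$ depends only on the restriction of $s$ to $[0,\beta]$, and whether a break is at most $\beta$ depends only on the restriction to $[0,\beta)$.

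For $\alpha<\kappa$, put $A/\alpha=\{\beta\mid\alpha+\beta\in A\}$, and define $s/\alpha$ label by label. The *residual* of $\varphi$ at $\alpha$ under $s$ is the variant in which exactly the occurrences with break at most $\alpha$ are frozen. It records all that $\varphi$ needs to know about the states below $\alpha$.

**Lemma 4.2.** *If $\varphi'$ is the residual of $\varphi$ at $\alpha$ under $s$, then*
$$\|\varphi'\|_{s/\alpha}=\|\varphi\|_s/\alpha\qquad\text{and}\qquad\alpha+b_o(\varphi',s/\alpha)=\max(\alpha,b_o(\varphi,s)).$$

*Proof.* We use induction on $\varphi$. The atomic, Boolean and frozen cases are immediate. An unfrozen $\Diamond\chi$ becomes frozen exactly when $\chi$ holds somewhere below $\alpha$, and then it holds at all states from $\alpha$ on. Otherwise its witnesses are at least $\alpha$, and the induction hypothesis applies. Boxes are dual.

Let $\varphi=\mu^\theta X(\eta;\psi)$. Let $\psi'$ be the body of $\varphi'$, and let $Y^t$ be the stages of $\varphi'$ under $s/\alpha$. As $t$ grows, the residual of $\psi$ at $\alpha$ under $s[X^t/X]$ gains frozen diamonds and loses frozen boxes. It equals $\psi'$ from some $t_0<\theta$ on, and before that it implies $\psi'$. Induction on $t$ therefore gives
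$$X^t/\alpha\ \subseteq\ Y^t\ \subseteq\ X^{t_0+t}/\alpha\qquad(t\leq\theta).$$
Since $t_0+\theta=\theta$, the first equation follows. The inclusions also show that the breaks of $\psi'$ have the same limits along $X^t/\alpha$ and along $Y^t$. So the second equation follows from the induction hypothesis at the stages $t\geq t_0$. The case of $\nu$ is dual. ∎

In particular, truth at $\alpha$ is determined by the residual at $\alpha$ and the labels true at $\alpha$. Call an assignment *constant* if its values are $\emptyset$ or $[0,\kappa)$. Under a constant assignment, $\varphi$ has the same truth value throughout $[\alpha,\beta]$ unless it has a break in $(\alpha,\beta]$. There are only finitely many breaks. Hence, if $\varphi$ is true on $[0,\beta)$ and false at $\beta>0$, then $\beta$ is a break.

### 4.2 The location of breaks

Let $\lambda<\kappa$ be an infinite power and $c$ a constant assignment. A formula is *$\lambda$-quiet* under $c$ if it has no break in $(0,\lambda)$. It is then either true throughout $[0,\lambda)$, and we call it *live*, or false throughout, and we call it *dead*.

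**Lemma 4.3.** *Let $\varphi$ be $\mu^\theta X(\eta;\psi)$ or $\nu^\theta X(\eta;\psi)$, and suppose that $\varphi$ is $\lambda$-quiet under $c$. Obtain the constant assignment $c^*$ from $c$ by giving $X$ the truth value that $\varphi$ has on $[0,\lambda)$ if $\theta$ is infinite, and the one that $\eta$ has there if $\theta=1$.*

1. *The body $\psi$ is $\lambda$-quiet under $c^*$.*
2. *Suppose that an occurrence in the body has break $\lambda$ in $\varphi$. Then either $\lambda$ is a break of $\psi$ under $c^*$, or $\theta$ is infinite and $\lambda=\delta\theta$ for a break $\delta$ of $\psi$ under some constant assignment.*

*Proof.* By duality, we consider only $\mu$. Suppose that $X^t$ agrees with $c^*(X)$ on $[0,\lambda)$ for all large $t<\theta$. Then both claims follow by locality.

In the remaining case, $\theta$ is infinite, $\eta$ is dead, $\varphi$ is live, and no $X^t$ with $t<\theta$ contains $[0,\lambda)$. Breaks of diamonds decrease with $t$, so every unfrozen diamond of $\psi$ has break at least $\lambda$ at every stage. Thus, for $\beta\leq\beta'<\lambda$, the residual of $\psi$ at $\beta'$ differs from that at $\beta$ only by additional frozen boxes. If neither state is in $X^t$ and $\beta'$ enters $X^{t+1}$, then so does $\beta$. It follows that
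$$X^t\cap[0,\lambda)=[0,y_t),\qquad y_0=0,\qquad y_t<\lambda\ \text{ for } t<\theta,\qquad y_\theta=\lambda.$$

Under $c^*$, the unfrozen boxes of $\psi$ have breaks at least $\lambda$ by monotonicity. If an unfrozen diamond had a break $\beta<\lambda$ under $c^*$, then by locality it would have that break at any stage with $y_t\geq\beta$. This proves 1.

By 1 and locality, the residual of $\psi$ at $y_t$ under $c[X^t/X]$ is $\psi$ itself. Also, $X^t/y_t$ is empty below $\lambda$. Lemma 4.2 gives $y_{t+1}=y_t+y_1$, whence $\lambda=y_1\theta$. Under $c[\emptyset/X]$, the formula $\psi$ is true on $[0,y_1)$ and false at $y_1>0$, so $y_1$ is a break. ∎

**Proposition 4.4.** *Under a constant assignment, every break below $\kappa$ of a loop formula is a finite sum of finite products of its loop lengths. The empty product is $1$.*

*Proof.* We use induction on the size of the formula and, for a fixed size, on the number of unfrozen occurrences. Let $\lambda<\kappa$ be the least positive break. By Lemma 4.2, every larger break is $\lambda$ plus a break of the residual at $\lambda$, and this residual has fewer unfrozen occurrences. So it suffices to treat $\lambda$.

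For $\alpha<\lambda$, the residual at $\alpha$ is the formula itself, and Lemma 4.2 gives $\alpha+\lambda=\lambda$. Thus $\lambda$ is a power, and we may assume that it is infinite. It is not the break of a main modal operator, as such a break would be a successor. By Lemma 4.3, either $\lambda$ is a break of an immediate subformula under a constant assignment, or $\lambda=\delta\theta$ for such a break $\delta$ and an infinite loop length $\theta$. The induction hypothesis settles the first case. In the second, $\delta$ is a sum of products, and $\lambda=\pi\theta$ for the largest of these products $\pi$. ∎

## 5 Comparing the bounds

**Theorem 5.1.** *Let $\Gamma$ and $\Delta$ be infinite.*

1. *If $\Delta$ is a polynomial in $\Gamma$, then $\Delta\preceq\Gamma$.*
2. *If $\Delta\preceq\Gamma$, then $\Delta\geq\Gamma$, and $\Delta$ is a finite sum of finite products of components of $\Gamma$.*

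*In particular, distinct infinite bounds have distinct expressive powers.*

*Proof.* Part 1 was shown in Section 3.1. For part 2, let $\chi$ define $[0,\Delta)$ with the bound $\Gamma$. Then $\Delta$ is a break of the unrolling of $\chi$, and Proposition 4.4 gives its form.

It remains to exclude $\Delta<\Gamma$. In the ordinal model, every fixed point iteration has settled on $[0,\beta]$ by stage $\beta+1$. Indeed, by induction it has settled below $\beta$ by stage $\beta$. From then on, membership of $\beta$ is updated by one fixed monotone function of one bit, and such a function is idempotent. Hence all bounds $\Gamma'\geq\Gamma$ give the same semantics on $[0,\Gamma)$.

Take $\Gamma'$ to be a power. If $\Delta<\Gamma$, then $\Delta$ is a break of the $\Gamma'$-unrolling of $\chi$, and so it is a polynomial in $\Gamma'$. Since $\Delta<\Gamma'$, it is finite, a contradiction. ∎

The next proposition shows that the terms of Proposition 3.4 cannot be improved, even by formulae that use diamonds and $\nu$.

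**Proposition 5.2.** *Let $\theta$ be an infinite power, let $n,k\geq1$ and $m$ be finite, and let $\Delta=\delta+\theta^k+m$. If some sentence defines $[0,\Delta)$ in the ordinal model with the bound $\theta+n$, then $m\geq B(n,k)$.*

The full proof is in the appendix. In outline, we pass to a residual that is $\theta^k$-quiet and remove its diamonds. We then place $B(n,k)$ widely spaced markers below $\theta^k$, one for each $k$-tuple of natural numbers with sum less than $n$. Whatever number of markers a $\mu$-iteration passes in all its $\theta+n$ steps, it passes as many states above $\theta^k$ in its last $n$ steps. A sentence true on $[0,\theta^k)$ passes all the markers.

**Theorem 5.3.** *Let $\theta$ be an infinite power, $n$ finite and $\Delta$ infinite. Then $\Delta\preceq\theta+n$ iff*
$$\Delta=\theta^{k_1}+\dots+\theta^{k_r}+m$$
*for some natural numbers $k_1\geq\dots\geq k_r\geq1$ and $m\geq\binom{n+k_r-1}{k_r}$.*

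*Proof.* For $n=0$ the binomial coefficient is $0$, and the claim follows from Theorem 5.1. Let $n\geq1$. The condition is necessary by Theorem 5.1 and Proposition 5.2.

Conversely, add up the values given by Proposition 3.4 for $k_1,\dots,k_r$. All finite parts except the last are absorbed, and the last is at most $m$. Adding a natural number gives $\Delta$, and Lemma 3.2 applies. ∎

**Corollary 5.4.**

1. *The bound $\omega$, which gives the finitely bounded semantics, simulates exactly the bounds below $\omega^\omega$.*
2. *The bound $\omega+1$ simulates exactly the successor ordinals below $\omega^\omega$.*
3. *Expressive power decreases strictly along $\omega,\ \omega+1,\ \omega+2,\dots$*
4. *For finite $j,k\geq1$, we have $\omega^j\preceq\omega^k$ iff $k$ divides $j$.*
5. *Distinct infinite cardinals give incomparable logics.*

## 6 Conclusion and future directions

We have separated all infinite clock bounds and determined what each bound $\omega^e+n$ can simulate. We have not obtained an exact answer for bounds with several infinite components. The first open instance is whether $\omega\cdot3\preceq\omega\cdot2$.

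The test used in this article cannot refute it. Let $\rho=\mu Z\Box Z$ and $\bar\rho=\nu Z\Diamond Z$, and read the sentence
$$\mu X\bigl((\rho\wedge\Box X)\vee(\bar\rho\wedge\nu Y\Diamond(Y\wedge(X\vee\bar\rho)))\bigr)$$
with the bound $\omega\cdot2$. It holds at $\omega\cdot2+\ell$ iff $x+\ell\geq\omega\cdot2$ for some $x<\omega\cdot2$, that is, iff $\ell\geq\omega$. So $[0,\omega\cdot3)$ is definable. However, this definition uses both an iteration and its complement, so it does not directly translate a fixed point formula with free labels. It would be interesting to know whether every simulation arises from a clock term, as it does for the bounds in Theorem 5.3.

## Appendix

*Proof of Proposition 5.2.* Put $\lambda=\theta^k$ and $N=B(n,k)$.

**Step 1: a quiet residual.** Unroll the sentence. Choose $\alpha\in[\delta,\delta+\lambda)$ at least as large as every break below $\delta+\lambda$, and let $\varphi$ be the residual at $\alpha$. By Lemma 4.2, $\varphi$ is $\lambda$-quiet and defines $[0,\lambda+m)$. We show that it holds on $[0,\lambda+N)$.

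Each copy of an original $\mu$-operator has become a *block* of $n+1$ loops, of lengths $\theta,1,\dots,1$. Their bodies $\psi_0,\dots,\psi_n$ are variants of one formula. Later loops in a block use larger stages, so corresponding diamonds have no larger breaks in them, and corresponding boxes no smaller ones. These inequalities survive the limits taken for enclosing loops. Therefore:

> **(M)** Every diamond frozen in $\psi_j$ is frozen in $\psi_{j+1}$, and every box frozen in $\psi_{j+1}$ is frozen in $\psi_j$.

Start with the assignment that makes all labels empty, and apply Lemma 4.3(1) from the outside in. This gives each subformula occurrence $\xi$ a constant assignment $c_\xi$ under which it is $\lambda$-quiet. From now on, "live" and "dead" refer to $c_\xi$.

**Step 2: removing diamonds.** Obtain $\xi^\circ$ from $\xi$ by replacing frozen diamond formulae by $\top$, and unfrozen diamond formulae and frozen box formulae by $\bot$. Then $\xi^\circ$ implies $\xi$.

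If all unfrozen diamonds of $\xi$ have breaks greater than $\beta$ under $s$, then $\xi$ and $\xi^\circ$ agree on $[0,\beta]$ under $s$. We prove this by induction, where only loops need comment. In a $\mu$-loop the breaks of diamonds decrease, so the hypothesis holds at every stage. In a $\nu$-loop it holds from some stage $t_0$ on. Then the stages $X^t$ of $\xi$ and $Y^t$ of $\xi^\circ$ satisfy $X^{t_0+t}\subseteq Y^t\subseteq X^t$ on $[0,\beta]$, which suffices because the length is a power.

Consequently, if $\xi$ is live, then $\xi^\circ$ holds on $[0,\lambda)$ under $c_\xi$.

The formulae $\xi^\circ$ map initial segments to initial segments. We identify $[0,y)$ with the ordinal $y\leq\kappa$, and write $\xi(s)$ for the value of $\xi^\circ$ under an assignment $s$ of ordinals. Now $\vee$, $\wedge$ and $\Box$ are $\max$, $\min$ and successor, with $\kappa+1$ read as $\kappa$.

**Step 3: moving a step downwards.** There is a finite $L\geq1$ such that every function $h(y)=\xi(s[y/X])$ has the following properties, for $z\leq y<\kappa$ and finite $r$.

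> **(C)** If $\ell>0$ and $h(y)\geq y+\ell$, then $h(z)\geq z+\ell$.
>
> **(P)** If $y<z+\theta^{r+1}$ and $h(y)>y+\theta^rL$, then $h(z)=h(y)$.

Truth of formulae without diamonds is preserved in submodels, by induction on formulae and stages. Deleting $[z,y)$ leaves a copy of the ordinal model in which the state $y+\beta$ has become $z+\beta$, the value of $X$ is $z$, and no other value has increased. This proves (C).

For (P), consider the breaks below $\kappa$ of all variants of the formulae $\xi^\circ$ under constant assignments. By Proposition 4.4, these are finitely many polynomials in $\theta$. Choose a finite $C\geq1$ exceeding all their coefficients, so that none of them lies in any interval $[\theta^rC,\theta^{r+1})$. Let $L=(v+1)C$, where $v$ is the number of labels in $\varphi$.

Take any $w$ with $y+\theta^rL\leq w<h(y)$. The assignment cuts $[y,w)$ into at most $v+1$ intervals on which the labels have fixed truth values. Let $[e,e')$ be the first one of length at least $\theta^rC$. Then $e<z+\theta^{r+1}$. So the lengths $e'-e$ and $e'-z$ are equal, or both lie in $[\theta^rC,\theta^{r+1})$.

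Delete $[z,e)$, which preserves truth at $w$. Then stretch the chosen interval from length $e'-e$ to length $e'-z$. To compare the models before and after stretching, apply Lemma 4.2 first at $z$ and then at the end of the interval. By locality and the choice of $C$, the same residual is obtained in both, so truth at $w$ is again preserved.

The state $w$ is now back in its original position. The value of $X$ is $z$, and no other value exceeds its original one. Hence $w<h(z)$, which proves (P).

**Step 4: markers.** Put $u_r=\theta^r(L+2)$. A *marker of weight $d$* is an ordinal
$$u_{r_1}+\dots+u_{r_d},\qquad k>r_1\geq\dots\geq r_d\geq0,\qquad 0\leq d<n.$$
Markers correspond to multisets of size less than $n$ over $k$ elements. So there are $N$ of them, and all lie below $\lambda$. Define
$$\Pi(y)=\lambda+(\text{the number of markers below }y).$$
If $\sigma=\sigma'+u_r$ is a marker with last summand $u_r$, then no marker lies in $[\sigma'+\theta^r,\sigma)$. Hence
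$$\Pi(\sigma'+\theta^r)=\Pi(\sigma).\tag{1}$$

A pair $(s,s')$ of assignments of ordinals *matches* $\xi$ if $s(Z)=0$ for all labels $Z$ with $c_\xi(Z)=\emptyset$, and $s'(Z)\geq\Pi(s(Z))$ for all other labels. For such a pair, monotonicity, locality and Step 2 give
$$\xi(s)=0\ \text{ if $\xi$ is dead},\qquad\xi(s')\geq\lambda\ \text{ if $\xi$ is live}.\tag{2}$$
Call $\xi$ *good* if it is dead, or if $\xi(s')\geq\Pi(\xi(s))$ for all matching pairs. It suffices to show that $\varphi$ is good. Indeed, $\varphi$ is a live sentence, so the value $y$ of $\varphi^\circ$ then satisfies $y\geq\Pi(y)\geq\Pi(\lambda)=\lambda+N$.

Labels, constants and frozen formulae are good, and unfrozen diamond formulae are dead. The following constructions preserve goodness.

- *Conjunction and disjunction.* Use (2) and the monotonicity of $\Pi$.
- *Unfrozen boxes.* The argument is live by quietness, and $\Pi(y+1)\leq\Pi(y)+1$.
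- *Loops $\nu^{\theta'}X(\eta;\psi)$.* If the loop is live, then so are $\eta$, $X$ and $\psi$. The inequality holds stage by stage. It passes through limits because decreasing sequences of ordinals stabilize.
- *Loops $\mu^1X(\eta;\psi)$.* Giving $X$ the values $\eta(s)$ and $\eta(s')$ yields a pair matching $\psi$, and we argue as for disjunction.

In particular, a block with good bodies is good if its first loop is dead. The induction is completed by the following step.

**Step 5: a block with good bodies and a live first loop is good.** In this case $X$ is live in all the bodies. The body $\psi_0$ is live, and by (M) so are the others.

Fix a matching pair $(s,s')$. Put $h_j(y)=\psi_j(s[y/X])$ and $h'_j(y)=\psi_j(s'[y/X])$. By (M) and the goodness of the bodies,
$$h_0\leq\dots\leq h_n,\qquad h'_j(\Pi(y))\geq\Pi(h_j(y)).$$
Let $y_t$, for $t\leq\theta+n$, be the stages of the block under $s$. Let $z_j$ be its stage $\theta+j$ under $s'$. By (2), $z_0\geq\lambda=\Pi(0)$. We must prove $z_n\geq\Pi(y_{\theta+n})$.

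Put $j(t)=0$ for $t\leq\theta$, and $j(\theta+i)=i$. Step $t$ leads from $y_t$ to $y_{t+1}$ and uses $h_{j(t+1)}$. Its *size* is $y_{t+1}-y_t$. For $d<n$ and $t<\theta+n$, we have $\max(j(t),d)+1=\max(j(t+1),d+1)\leq n$. Therefore
$$z_{\max(j(t),d)}\geq\Pi(x)\quad\text{implies}\quad z_{\max(j(t+1),d+1)}\geq\Pi\bigl(h_{j(t+1)}(x)\bigr).\tag{3}$$

We prove two claims about markers $\sigma$, by induction on the weight $d$.

> **(A)** If $d=0$, or if $\sigma=\sigma'+u_r$ with last summand $u_r$ and $y_t\geq\sigma'+\theta^r\cdot2$, then $z_{\max(j(t),d)}\geq\Pi(\sigma)$. In particular, this holds whenever $y_t\geq\sigma$.
>
> **(B)** If $y_t\leq\sigma<y_{t+1}$, then $z_{\max(j(t+1),d+1)}\geq\Pi(y_{t+1})$.

*Proof of (A).* The case $d=0$ is clear. Otherwise, since the stages are continuous, there is $t_0<t$ with $y_{t_0}\leq\sigma'<y_{t_0+1}$. If $y_{t_0+1}\geq\sigma'+\theta^r$, use (B) for $\sigma'$ and (1). So assume $y_{t_0+1}<\sigma'+\theta^r$, which forces $r\geq1$.

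Suppose that some step $t_1$ with $t_0<t_1<t$ has size at least $\theta^r$. By (C), $h_{j(t_1+1)}(\sigma')\geq\sigma'+\theta^r$. The claim then follows from (A) for $\sigma'$ at stage $t_1$, together with (3) and (1).

Suppose instead that all these steps have size less than $\theta^r$. Consider those with $t_1<\theta$. Their sizes are non-increasing by (C). The second one, if it exists, has size at most $\theta^{r-1}L$: otherwise (P) would give $h_0(y_{t_0+2})=h_0(y_{t_0+1})\leq y_{t_0+2}$, making its size $0$. Since $\theta^{r-1}L\cdot\theta=\theta^r$, these steps do not lead beyond $\sigma'+\theta^r$. At most $n$ steps remain, each of size less than $\theta^r$. Hence $y_t<\sigma'+\theta^r\cdot2$, a contradiction.

*Proof of (B).* If $y_t=\sigma$, use (A) and then (3) with $x=\sigma$. Otherwise there are consecutive partial sums $\tau$ and $\tau+u_r$ of $\sigma$ with $\tau\leq y_t<\tau+u_r$. Both are markers of weight at most $d$.

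If $y_t\geq\tau+\theta^r\cdot2$, then (A) for $\tau+u_r$ gives $z_{\max(j(t),d)}\geq\Pi(y_t)$, and we use (3) with $x=y_t$. If $y_t<\tau+\theta^r\cdot2$, then $y_{t+1}>\tau+u_r\geq y_t+\theta^rL$. So (P) gives $h_{j(t+1)}(\tau)=y_{t+1}$, and we use (A) for $\tau$ and (3) with $x=\tau$.

Finally, if $y_{\theta+n}=0$, then $z_n\geq\Pi(y_{\theta+n})$ is immediate. Otherwise let $\sigma$ be the largest marker below $y_{\theta+n}$, and choose $t$ with $y_t\leq\sigma<y_{t+1}$. By (B),
$$z_n\geq\Pi(y_{t+1})=\Pi(y_{\theta+n}).$$
Thus the block is good. So $\varphi$ is good, and $m\geq N$. ∎
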